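# ESSENTIAL FACTORISATIONS OF RECURSIVE EXPONENTIAL MODELS AND THEIR CONSTRUCTION FROM CURVATURE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Essential graphs* and *largest chain graphs* select one description of a graphical model among many equivalent ones. We obtain a representative of this kind with no graph and no given variables. A model of mutually absolutely continuous distributions is *recursive exponential* if it factorises, along some sequence of statistics, into variation independent full conditional exponential families. For closed models, which include all finite-dimensional recursive exponential ones, we prove that the factorisations consistent with a block ordering $\mathcal B$, if any exist, have a canonical shortest member and are connected by merging and splitting blocks. In finite dimension, the conjugate prior given by an imaginary sample, when proper, is therefore the same for all factorisations. Our main result is that a closed, connected, analytic curved exponential family is recursive exponential if and only if a sequence of $\sigma$-fields built from its statistical curvature reaches the trivial one. That sequence is then the canonical factorisation. For analytic families on $n$ points, and for analytic Gaussian families in $n$ variables with linear statistics, this gives an algorithm. Given two derivatives at random parameter values, it decides with probability one, in polynomially many exact arithmetic operations, whether the family lies in a recursive exponential model of the same dimension, and if so it constructs the canonical factorisation.

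## 1 INTRODUCTION

A block-recursive model describes a random vector through a sequence of regressions, each with its own parameters. Often every regression is a linear exponential family. This holds for positive discrete and for Gaussian models of *directed acyclic graphs* (DAGs) and of LWF *chain graphs* (CGs), and for networks of logistic or Poisson regressions; see also Thiesson (1997) and Yang *et al.* (2014). The joint model is in general curved (Geiger and Meek (1998)), but its log-likelihood is a sum of concave terms in separate parameters.

One model may have many such descriptions, which complicates both model search and the choice of priors. For graphical Markov models this is well understood. Equivalence classes are represented by the largest CG of Frydenberg (1990) or the essential graph of Andersson *et al.* (1997). They can be traversed by reversing arrows (Chickering (1995)) or by merging and splitting components (Roverato (2005), Studený *et al.* (2009)). Roverato and La Rocca (2006) added a labelled block ordering $\mathcal B$ as background knowledge, and La Rocca and Roverato (n.d.) constructed the resulting $\mathcal B$-essential graph in a single pass. Görgen and Smith (2018) studied transformations between equivalent staged trees. All these results use the combinatorics of one class of models, and start from a recursive description that is already known. A different line of work identifies the order of given variables from a single distribution (Peters *et al.* (2011), Bodik and Chavez-Demoulin (2023)).

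Here we start from the statistical model alone, and ask whether it is recursive with respect to *some* sequence of statistics, and how that sequence can be found. For closed models of positive densities on any sample space, we show that the factorisations consistent with $\mathcal B$, if any exist, have a canonical representative and are connected by merging and splitting (Theorem 1). As a consequence, the likelihood-equivalent BDe prior of Heckerman *et al.* (1995) extends, subject to integrability, to all finite-dimensional recursive exponential models (Theorem 2). For closed analytic curved exponential families, we show that the existence of a factorisation, and the representative itself, can be read from the curvature (Theorem 3). This extends the characterisation of linear exponential families by zero curvature (Efron (1975), Amari (1985)). For finite sample spaces, and for Gaussian models with linear statistics, it gives a construction in polynomially many arithmetic operations, with no search over orderings or changes of variables (Theorem 4).

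We use several classical ideas. *Cuts* are due to Barndorff-Nielsen (1978), and were studied in linear families by Barndorff-Nielsen and Koudou (1995). For log-linear models, the related minimal collapsible sets were treated by Madigan and Mosurski (1990). Lemma 2 adapts the argument by which Burkholder (1961) intersected sufficient $\sigma$-fields, and the grid in the proof of Theorem 1 is modelled on the Schreier refinement theorem for groups.

Section 2 introduces $\mathcal B$-essential factorisations and deals with equivalence and priors. Section 3 relates cuts to curvature, and then gives the algorithm and proves it correct.

## 2 $\mathcal B$-ESSENTIAL FACTORISATIONS

In this section we replace sets of variables by $\sigma$-fields, and show that the factorisations of a closed model can be intersected.

### 2.1 MODELS, CUTS AND FACTORISATIONS

Let $(\Omega,\mathcal A,\mu)$ be a probability space, and identify functions that agree almost everywhere. A *field* is a sub-$\sigma$-field of $\mathcal A$ containing all null sets. The smallest field is $\mathcal O$, and a statistic is identified with the field it generates. We write $L(S)$ for the space of real $S$-measurable functions, with convergence in probability, and $P(S)$ for its strictly positive members with integral one. The marginal of $p\in P(\mathcal A)$ on $S$ is $p_S=E_\mu(p\mid S)$. A *model* is a non-empty set $M\subseteq P(\mathcal A)$. It is *closed* if it is closed in $P(\mathcal A)$ for the $L^1$ distance.

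For $S\subseteq T$, a *kernel* from $S$ to $T$ is a positive $f\in L(T)$ with $E_\mu(f\mid S)=1$. An *exponential family of kernels* is the set of all kernels $f$ with $\log(f/f^*)\in\Lambda$, where $f^*$ is a fixed kernel and $\Lambda$ is a vector space with $L(S)\subseteq\Lambda\subseteq L(T)$. The *natural parameter* of $f$ is the class of $\log(f/f^*)$ modulo $L(S)$. By Hölder's inequality the natural parameters form a convex set, and the dimension of its span is the *dimension* of the family. In finite dimension these are the usual full families $f^*\exp\{\theta\cdot t-\psi(\theta)\}$, with $\psi(\theta)$ an $S$-measurable function.

**Definition 1.** A *factorisation* of $M$ is a chain of fields $\mathcal A=F_0\supseteq F_1\supseteq\dots\supseteq F_k=\mathcal O$ such that $M$ is the set of all products $f_0\cdots f_{k-1}$, where each $f_j$ ranges independently over an exponential family of kernels from $F_{j+1}$ to $F_j$. Its *dimension* is the sum of the dimensions of these families. A model that has a factorisation is *recursive exponential*.

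Note that fields are numbered backwards from the last response. We allow repeated fields, and set $F_j=\mathcal O$ for $j>k$.

We fix a class of *admissible* fields that contains $\mathcal O$ and $\mathcal A$ and is closed under arbitrary intersections. One choice is the class of all fields. By Fubini's theorem, we may also take the fields generated by subsets of variables when $\mu$ is equivalent to a finite product measure, or those generated by linear forms when $\mu$ is equivalent to Lebesgue measure on $\mathbb R^n$.

**Definition 2.** A *block ordering* $\mathcal B$ is a finite chain of admissible fields containing $\mathcal O$ and $\mathcal A$. A factorisation is *$\mathcal B$-consistent* if its fields are admissible and include every member of $\mathcal B$. For a field $T\ne\mathcal O$, we denote by $T^-$ the largest member of $\mathcal B$ strictly contained in $T$.

We attach no labels to the blocks. Absence of background knowledge corresponds to $\mathcal B=\{\mathcal O,\mathcal A\}$.

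Replacing $\mu$ by an equivalent measure affects none of these notions. We therefore assume that the constant density $1$ belongs to $M$, and take $f^*=1$. Let

$$p*_Sq=p_S\,q/q_S,\qquad M^S=\{r\in P(\mathcal A): r/p\in L(S)\text{ for some }p\in M\}.$$

Thus $p*_Sq$ has the marginal of $p$ and the conditional of $q$, while $M^S$ consists of the densities whose conditional given $S$ occurs in $M$.

The field $S$ is a *cut* if $p*_Sq\in M$ for all $p,q\in M$. In that case the marginal model $M_S=\{p_S:p\in M\}$ equals $M\cap P(S)$, and $r\in M^S$ if and only if $1*_Sr\in M$. We write $S\lhd T$ if $S\subseteq T$ are cuts and

$$M^S\cap P(T)=\{r\in P(T):\log r\in\Lambda\}\tag{1}$$

for a vector space $\Lambda$ with $L(S)\subseteq\Lambda\subseteq L(T)$. Every cut satisfies $S\lhd S$.

If $T$ is a cut and $S\subseteq T$, the identity $p*_Sq=(p_T*_Sq_T)*_Tq$ shows that $S$ is a cut of $M$ exactly when it is a cut of $M_T$. Hence $S\lhd T$ has the same meaning for $M$ as for the model $M_T$ on $(\Omega,T)$.

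**Lemma 1.** *A chain $\mathcal A=F_0\supseteq\dots\supseteq F_k=\mathcal O$ is a factorisation if and only if $F_{j+1}\lhd F_j$ for all $j$. A model with a finite-dimensional factorisation is closed.*

*Proof.* In a factorisation, $p=f_0\cdots f_{k-1}$ has marginals $p_{F_j}=f_j\cdots f_{k-1}$, so every $F_j$ is a cut. Moreover, $r\in P(F_j)$ belongs to $M^{F_{j+1}}$ exactly when $r/r_{F_{j+1}}$ is in the $j$th family, which gives (1). Conversely, (1) says that the kernels $p_{F_j}/p_{F_{j+1}}$, $p\in M$, form an exponential family. The cut property allows these kernels to be chosen independently.

If $p_n\to p$ in $P(\mathcal A)$, the logarithms of the kernels converge in probability. In finite dimension each $\Lambda$ can be taken to be the sum of the closed subspace $L(F_{j+1})$ and a finite-dimensional one. Such a sum is closed, so $p_n\in M$ implies $p\in M$. ∎

### 2.2 MERGING AND SPLITTING OF BLOCKS

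**Lemma 2.** *Let $M$ be closed. If $S_\alpha\lhd T_\alpha$ for every $\alpha$ in a non-empty index set, then $\bigcap S_\alpha\lhd\bigcap T_\alpha$.*

*Proof.* We first show that, for any cuts $S_\alpha$, their intersection $S$ is a cut and

$$M^S=\bigcap M^{S_\alpha}.\tag{2}$$

Fix $r\in\bigcap M^{S_\alpha}$ and let $K=\{g>0:rg\in M\}$. This set is closed among the positive functions of $L^1(r\mu)$. It is invariant under each $E_r(\cdot\mid S_\alpha)$, because $rE_r(g\mid S_\alpha)=(rg)*_{S_\alpha}r$.

We use two facts about orthogonal projections. Alternating products of two of them converge strongly to the projection on the intersection of their ranges (von Neumann (1950)). Projections on a downward directed family of closed subspaces converge strongly to the projection on the intersection. For conditional expectations both limits extend from $L^2$ to $L^1$, since the operators are contractions. As fields contain all null sets, intersecting their $L^2$ spaces amounts to intersecting the fields. The limits preserve strict positivity.

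The first fact shows that $K$ is invariant under conditioning on any finite intersection of the $S_\alpha$. The second then shows that it is invariant under $E_r(\cdot\mid S)$. In other words, $p*_Sr\in M$ for all $p\in M$. Taking $r\in M$ shows that $S$ is a cut, and taking $p=1$ shows that $r\in M^S$. The other inclusion in (2) is immediate.

Now $T=\bigcap T_\alpha$ is also a cut, and (2) gives $M^S\cap P(T)=\bigcap\{M^{S_\alpha}\cap P(T_\alpha)\}$. So (1) holds with $\Lambda=\bigcap\Lambda_\alpha$. ∎

We say that two consecutive blocks of a factorisation are *merged* when the field between them is deleted and the result is again a factorisation. The inverse operation is *splitting*. Repetitions of a field are ignored in counting these operations.

**Theorem 1.** *Let $M$ be a closed model with a $\mathcal B$-consistent factorisation. Let $E_j$ be the intersection of the $j$th fields of all such factorisations.*

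(a) *The chain $(E_j)$ is a $\mathcal B$-consistent factorisation, and none is shorter.*

(b) *If $E_j\neq\mathcal O$, then $E_{j+1}$ is the smallest admissible field $S$ with $E_j^-\subseteq S\lhd E_j$, and $E_{j+1}\ne E_j$.*

(c) *Any two $\mathcal B$-consistent factorisations, of lengths $k$ and $l$, are joined through $\mathcal B$-consistent factorisations by at most $2kl$ mergings and splittings.*

*Proof.* (a) By Lemmas 1 and 2 the chain is a factorisation, and it reaches $\mathcal O$ no later than any of the chains intersected. For $B\in\mathcal B$, let $j$ be the least index at which $B$ occurs in one of these chains. The $j$th field of every chain then contains $B$, so $E_j=B$.

(b) By (a), $E_{j+1}$ is such a field. Given another such field $S$, Lemma 2 shows that

$$E_0,\dots,E_j,\ S\cap E_{j+1},\ S\cap E_{j+2},\dots$$

is a factorisation. It is $\mathcal B$-consistent because $S\supseteq E_j^-$. Hence $E_{j+1}\subseteq S$. If $E_{j+1}=E_j$, this characterisation would make the chain constant from then on, whereas it reaches $\mathcal O$.

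(c) Let the factorisations be $(F_i)$ and $(G_j)$, and attach the field $F_i\cap G_j$ to the lattice point $(i,j)$. By Lemma 2, every path from $(0,0)$ to $(k,l)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$ gives a factorisation.

For each $B\in\mathcal B$ mark one point with $F_i=G_j=B$, using $(0,0)$ for $\mathcal A$ and $(k,l)$ for $\mathcal O$. Paths through all marked points give $\mathcal B$-consistent factorisations. The path that increases $i$ first, between each pair of consecutive marked points, gives $(F_i)$. The path that increases $j$ first gives $(G_j)$. One is moved to the other across at most $kl$ unit squares. For each square, we replace two sides by the diagonal, and then the diagonal by the other two sides. This is at most one merging and one splitting. ∎

We call $(E_j)$ the *$\mathcal B$-essential factorisation* of $M$. It places every statistic as late as the model and $\mathcal B$ allow.

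### 2.3 LIKELIHOOD-EQUIVALENT PRIORS

A finite-dimensional factorisation carries Lebesgue measure on its natural parameters to a measure $\lambda$ on $M$, defined up to a constant factor. An *imaginary sample* is a finite measure $\rho\ll\mu$ for which $\log p$ is integrable for every $p\in M$.

**Theorem 2.** *If one factorisation of $M$ has finite dimension, then all have the same dimension and give the same $\lambda$, up to a constant factor. Consequently, whenever the prior*

$$\Pi(dp)\propto\exp\Big(\int\log p\,d\rho\Big)\lambda(dp)$$

*is proper, it makes the kernels of every factorisation independent. The natural parameter of $f_j$ then has density proportional to $\exp(\int\log f_j\,d\rho)$.*

*Proof.* The model is closed by Lemma 1. By Theorem 1(c), with all fields admissible and $\mathcal B=\{\mathcal O,\mathcal A\}$, it suffices to compare $R\lhd S\lhd T$ with $R\lhd T$. Let $\Theta_1,\Theta_2,\Theta$ be the sets of natural parameters for the pairs $(R,S)$, $(S,T)$, $(R,T)$, and let $V_1,V_2,V$ be their spans.

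If $f$ has parameter $\theta_2\in\Theta_2$, let $c(\theta_2)$ be the class of $\log f$ modulo $L(R)$. Multiplication of kernels gives a bijection

$$\Theta_1\times\Theta_2\to\Theta,\qquad(\theta_1,\theta_2)\mapsto\theta_1+c(\theta_2).\tag{3}$$

Reduction modulo $L(S)$ is a linear surjection $\pi:V\to V_2$ that sends $\theta_1+c(\theta_2)$ to $\theta_2$. Its kernel contains $V_1$. Since $\Theta$ is convex and contains $0$, every non-zero $v\in V$ is a multiple of a difference of two points of $\Theta$. If $\pi v=0$, these points have the same $\theta_2$, and so $v\in V_1$. Hence $\ker\pi=V_1$ and $\dim V=\dim V_1+\dim V_2$.

Thus (3) is a shear. The map $c$ is continuous on the interior of $\Theta_2$ by conditional dominated convergence, and the boundary of $\Theta_2$ is null. By Fubini's theorem, (3) preserves Lebesgue measure up to a constant. The statements about $\Pi$ follow from $\log p=\sum_j\log f_j$, where each $f_j$ belongs to $M$. ∎

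*Remark.* The factors of $\Pi$ are conjugate priors of the kind studied by Diaconis and Ylvisaker (1979). For multinomial DAG models they form the BDe prior. If $\Omega$ is finite and $\rho$ is equivalent to $\mu$, they are always proper, because their logarithms are concave and tend to $-\infty$ at infinity. Under $\Pi$, the marginal likelihood is a product of one term per block and does not depend on the factorisation.

## 3 $\mathcal B$-ESSENTIAL FACTORISATION CONSTRUCTION

Theorem 1 does not say how to find a factorisation. In this section we express the relation $\lhd$ through two derivatives of the log-likelihood, and then turn that criterion into an algorithm.

### 3.1 CUTS AND CURVATURE

Let $W\subseteq L(\mathcal A)$ be a finite-dimensional space with no non-zero constant, and let $\psi(w)=\log\int e^w\,d\mu$. By a *curved exponential family* we mean a model $M=\{e^{w-\psi(w)}:w\in N\}$, where $N$ is a connected embedded real-analytic submanifold of the interior of $\{\psi<\infty\}$. On that interior, $w\mapsto e^{w-\psi(w)}$ is an analytic immersion into $L^1(\mu)$. Its inverse is continuous, because convergence in probability induces the usual topology on $W\oplus\mathbb R$. So $M$ is an embedded submanifold of $L^1(\mu)$.

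In local coordinates at $p\in M$, let $\mathcal T_p$ be the span of $1$ and the scores $\partial_i\log p$. Let $H_p$ be the orthogonal projection of $L^2(p\mu)$ on $\mathcal T_p$. The *curvature functions* at $p$ are the residuals

$$(I-H_p)\,\partial_i\partial_j\log p.$$

By the chain rule, their span is unchanged if the coordinates are replaced by any submersion into $M$.

**Definition 3.** A field $S$ is *stable at $p$* when the following conditions hold:

(i) $H_p$ maps $S$-measurable functions to $S$-measurable functions;

(ii) the curvature functions at $p$ are $S$-measurable.

It is *stable for $M$* if it is stable at every $p\in M$.

An intersection of stable fields is stable. For a fixed field $S$, consider the analytic maps

$$a(p)=p_S\in L^1(\mu),\qquad b(p)=\log p\bmod L(S).$$

On $M$ the second takes values in a finite-dimensional space. We have $r=p*_Sq$ exactly when $a(r)=a(p)$ and $b(r)=b(q)$.

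Identify tangent vectors at $p$ with the functions $u\in\mathcal T_p$ of mean zero. Then $\ker db$ consists of the $S$-measurable $u$, and $\ker da$ of those with $E_p(u\mid S)=0$. Condition (i) says that the orthogonal projections $H_p$ and $E_p(\cdot\mid S)$ commute. Therefore

$$\text{(i)}\iff E_p(\mathcal T_p\mid S)\subseteq\mathcal T_p\iff\ker da\oplus\ker db\text{ is the whole tangent space}.\tag{4}$$

**Lemma 3.** *Let $M$ be a closed curved exponential family. A field $S$ is a cut if and only if* (i) *holds at every $p\in M$. In that case $a$ and $b$ have constant rank, $M_S$ is a closed curved exponential family on $(\Omega,S)$, and $a:M\to M_S$ is an analytic submersion.*

*Proof.* Let $S$ be a cut, and let $p_t$ be a smooth curve in $M$ with $p_0=p$ and score $u$ at $t=0$. The curve $p_t*_Sp$ lies in $M$ and has $L^1$ derivative $pE_p(u\mid S)$ at $t=0$. Since $M$ is embedded, $E_p(u\mid S)\in\mathcal T_p$. So (i) holds by (4).

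Conversely, assume (i) everywhere. The ranks of $da$ and $db$ are lower semicontinuous and sum to $\dim M$, so both are constant. Given $r_0\in M$, compose $a$ and $b$ with continuous linear maps that carry the ranges of $da$ and $db$ at $r_0$ isomorphically onto Euclidean spaces. By (4), the resulting maps $a',b'$ form an analytic chart on a neighbourhood $O$ of $r_0$, whose image we may take to be a product of balls. For small $O$ we have $\ker da'=\ker da$ and $\ker db'=\ker db$ on $O$. So there $a$ depends only on $a'$, and $b$ only on $b'$. It follows that $O\times O$ is contained in

$$U=\{(p,q)\in M\times M:p*_Sq\in M\}.$$

The operation $*_S$ is continuous by Scheffé's lemma, so $U$ is closed. Let $(p_0,q_0)\in U$ and take the chart at $r_0=p_0*_Sq_0$. For $(p,q)$ near $(p_0,q_0)$, let $h(p,q)$ be the point with coordinates $(a'(p),b'(q))$. The map $h$ is analytic. By continuity of $*_S$, such a pair lies in $U$ exactly when

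$$a(h(p,q))=a(p)\quad\text{and}\quad b(h(p,q))=b(q).$$

These equations are analytic, so the identity theorem shows that the interior of $U$ is closed. It is non-empty and $M\times M$ is connected. Hence $U=M\times M$, and $S$ is a cut.

Finally, $M_S=M\cap P(S)$ is the fibre $b^{-1}(0)$, and so is a closed embedded analytic submanifold. Its parameters $w$ lie in $W\cap L(S)$. It is connected because it equals $a(M)$. The map $a(p)=p*_S1$ is locally $h(p,1)$, so it is analytic, and its rank is $\dim M-\operatorname{rank}db=\dim M_S$. ∎

**Lemma 4.** *For a closed curved exponential family $M$, we have $S\lhd\mathcal A$ if and only if $S$ is stable for $M$.*

*Proof.* By Lemma 3 we may assume that $S$ is a cut and that (i) holds. Condition (ii) is then equivalent to $\partial_i\partial_j\log p\in\mathcal T_p+L(S)$. That is, the second derivatives of $b$ lie in the range of $db$. As $db$ has constant rank, this says that its range has zero derivative as a point of the Grassmannian. Hence (ii) holds throughout $M$ if and only if the range of $db$ is a fixed vector space $Z$.

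If $S\lhd\mathcal A$, then $b(M)$ is convex and contains $0$, so it has interior points in its span $Z$. By Sard's theorem the constant rank of $db$ equals $\dim Z$. So (ii) holds.

Conversely, let the range of $db$ be a fixed space $Z$. Then $b(M)$ is an open subset of $Z$. Let $\Lambda$ be the inverse image of $Z$ in $L(\mathcal A)$, so that $\log r\in\Lambda$ for all $r\in M^S$. Take any $r\in P(\mathcal A)$ with $\log r\in\Lambda$, and consider the continuous path $r_t=r^t/\int r^t\,d\mu$ for $0\le t\le1$. We have

$$r_t\in M^S\iff t\,b(r)\in b(M)\iff 1*_Sr_t\in M.$$

The second condition is open in $t$ and the third is closed. They hold at $t=0$, and therefore at $t=1$. This proves (1). ∎

Starting from $D_0=\mathcal A$, and as long as $D_j\ne\mathcal O$, let $D_{j+1}$ be the smallest admissible field between $D_j^-$ and $D_j$ that is stable for $M_{D_j}$. By Lemmas 3 and 4 and induction, each $M_{D_j}$ is a closed curved exponential family and $D_{j+1}\lhd D_j$. We call $(D_j)$ the *curvature sequence* of $M$.

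**Theorem 3.** *A closed curved exponential family has a $\mathcal B$-consistent factorisation if and only if its curvature sequence reaches $\mathcal O$ in finitely many steps. In that case the curvature sequence is the $\mathcal B$-essential factorisation.*

*Proof.* If the sequence reaches $\mathcal O$, it is a factorisation by Lemma 1. For $B\in\mathcal B$ other than $\mathcal A$, take the last $j$ with $D_j\supsetneq B$. Then $B\subseteq D_j^-\subseteq D_{j+1}$, so $D_{j+1}=B$. Thus the factorisation is $\mathcal B$-consistent.

Conversely, suppose that a $\mathcal B$-consistent factorisation exists. Theorem 1(b), together with Lemma 4 applied to $M_{E_j}$, gives $D_j=E_j$ by induction. ∎

### 3.2 ALGORITHM FOR THE CONSTRUCTION OF $(E_j)$

We consider two settings, each with an ambient family $\mathcal N$ and a space of functions $Q$.

- *Finite setting.* $\Omega$ has $n$ points, $\mathcal N$ consists of all positive distributions, all fields are admissible, and $Q$ consists of all functions.
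- *Gaussian setting.* $\Omega=\mathbb R^n$, $\mathcal N$ consists of the non-singular normal distributions, the admissible fields are those generated by linear forms, and $Q$ consists of the polynomials of degree at most two.

Write $Q(S)=Q\cap L(S)$. Every function in $Q$ has a smallest admissible field that makes it measurable. In the finite setting this is the partition into level sets. For $c+v^\top x+x^\top Ax$, with $A$ symmetric, it is generated by $v^\top x$ and $Ax$.

For $p\in\mathcal N$ and admissible $S\subseteq T$, conditioning on $S$ maps $Q(T)$ into $Q(S)$. Hence an $S$-measurable function has the same projection on $Q(T)$ as on $Q(S)$. The scores of a marginal model on $T$ lie in $Q(T)$, so condition (i) needs to be checked only on $Q(S)$.

Every admissible chain from $\mathcal A$ to $\mathcal O$ is a factorisation of $\mathcal N$, into multinomial or normal regressions. Its natural parameters map $\mathcal N$ analytically and diffeomorphically onto a product of open convex sets. The submodels of $\mathcal N$ with this factorisation are exactly the products of non-empty affine sections of these sets. In particular, they are closed curved exponential families.

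The input is an analytic map $\xi\mapsto p_\xi$ from a connected open set $\Xi\subseteq\mathbb R^m$ to $\mathcal N$. It need not be injective, and its image need not be smooth or closed. Let $d$ be its maximal rank. Its *jet* at $\xi$ consists of the values and the first two derivatives of the cell probabilities, or of the mean and covariance. Projections, curvature functions and stability at $\xi$ are defined as before, with derivatives taken in $\xi$.

**Algorithm 1** Pseudo-code for the $\mathcal B$-essential factorisation

Input: $\mathcal B$, and the jets at points $\xi_1,\dots,\xi_n$

Output: a chain of fields, or "none"

1. let $T=\mathcal A$, and start the chain with $T$
2. **while** $T\neq\mathcal O$ **do**
3. &emsp;compute the projection $H_i$ and the curvature functions of $(p_\xi)_T$ at each $\xi_i$
4. &emsp;let $S$ be the smallest admissible field that contains $T^-$ and makes these functions measurable
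5. &emsp;**while** $H_iQ(S)\not\subseteq Q(S)$ for some $i$ **do**
6. &emsp;&emsp;replace $S$ by the smallest admissible field that contains $S$ and makes $H_iQ(S)$ measurable
7. &emsp;**end while**
8. &emsp;**if** $S=T$ **then** return "none"
9. &emsp;let $T=S$, and append $T$ to the chain
10. **end while**
11. return the chain

*Remark.* In the finite setting, lines 4–7 colour the sample points by their curvature and then apply partition refinement (compare Paige and Tarjan (1987)) to the matrices $H_i$. Line 9 merges the points of each colour, and this merging is never reconsidered.

**Theorem 4.** *In either setting, Algorithm 1 uses a number of exact arithmetic operations and comparisons that is polynomial in $n$ and $m$. There is at most one model $M\subseteq\mathcal N$ of dimension $d$ that contains every $p_\xi$ and has a $\mathcal B$-consistent factorisation. Let $\xi_1,\dots,\xi_n$ be independent with densities on $\Xi$. With probability one, the algorithm returns the $\mathcal B$-essential factorisation of $M$ if $M$ exists, and "none" otherwise. In the finite setting one random point suffices.*

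*Proof.* A strictly monotone chain of admissible fields has at most $n$ steps, which bounds both loops. Marginal jets are linear in the given jets. The derivatives of the log-density and the inner products on $Q$ are rational in them. All remaining work is comparison of values and linear algebra in $Q$, whose dimension is $O(n^2)$. This proves the first statement.

We next remove the randomness. Fix an admissible $T\ne\mathcal O$. At a point where $\xi\mapsto(p_\xi)_T$ has maximal rank, choose scores that form, with $1$, a basis of $\mathcal T$. Their Gram determinant $g(\xi)$ is analytic and not identically zero. Where $g\neq0$ they remain a basis, and by Cramer's rule the restriction of $gH$ to $Q(T)$ extends analytically to $\Xi$. On $\{g\neq0\}$, stability of a given admissible $S\subseteq T$ therefore amounts to the vanishing of functions analytic on $\Xi$. So $S$ is stable either on all of $\{g\ne0\}$ or only on a null set. In the first case call it *generically stable*. Let $T^*$ be the smallest generically stable admissible field between $T^-$ and $T$.

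Let $S_i$ be the smallest admissible field between $T^-$ and $T$ that is stable at $\xi_1,\dots,\xi_i$, with $S_0=T^-$. Lines 4–7 compute $S_n$. Almost surely $S_i\subseteq T^*$. If $S_i\ne T^*$, then $S_i$ is not generically stable, so almost surely $S_{i+1}\supsetneq S_i$. The bound on chains gives $S_n=T^*$. In the finite setting there are finitely many fields, so already $S_1=T^*$ almost surely. Hence the algorithm almost surely follows the non-random sequence $T_0=\mathcal A$, $T_{j+1}=T_j^*$.

Suppose that this sequence reaches $\mathcal O$. It contains $\mathcal B$, as in the proof of Theorem 3. Let $d_j$ be the maximal rank of $\xi\mapsto(p_\xi)_{T_j}$, and let $b_j(\xi)$ be the natural parameter in $\mathcal N$ of the kernel of $p_\xi$ from $T_{j+1}$ to $T_j$. Take a ball on which none of the Gram determinants for the $T_j$ vanishes. There, (i) and (4) show that $db_j$ has rank $d_j-d_{j+1}$. As in Lemma 4, (ii) shows that its range is constant. Thus $b_j$ maps the ball into an affine space of dimension $d_j-d_{j+1}$, and by analyticity it maps all of $\Xi$ into that space. The product of these affine sections is a model that contains every $p_\xi$, has the factorisation $(T_j)$, and has dimension $\sum_j(d_j-d_{j+1})=d$.

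Conversely, suppose that a model $M$ as in the statement exists, and let $(E_j)$ be its $\mathcal B$-essential factorisation. On an open subset of $\Xi$ of full measure, $\xi\mapsto p_\xi$ is a submersion into $M$. By Lemma 3, $\xi\mapsto(p_\xi)_{E_j}$ is a submersion into $M_{E_j}$ there. So an admissible field that is stable for $M_{E_j}$ is generically stable. In the other direction, a generically stable field is stable on a non-empty open subset of $M_{E_j}$. Apply the dichotomy above to the natural parametrisation of $M_{E_j}$, whose Gram determinant never vanishes: the field is stable on all of $M_{E_j}$. Theorem 3 now gives $T_j=E_j$ by induction.

Finally, the $p_\xi$ fill a non-empty open subset of $M$. The $j$th affine section defining $M$ is therefore cut out by the affine hull of $b_j(\Xi)$. Since $(T_j)$ does not depend on $M$, this proves uniqueness. ∎

*Example.* Let $X,Y,Z$ be binary, let $M$ be the model of $X\to Z\leftarrow Y$, and present the eight cells without labels. The orthogonal complement of $\mathcal T_p$ is spanned by $(X-E_pX)(Y-E_pY)$, and the curvature functions span it too. For almost every $p$ this function takes four distinct values, so line 4 finds the field of $(X,Y)$, which is stable. The marginal model of $(X,Y)$ has zero curvature, so the next field is $\mathcal O$.

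More generally, the algorithm recovers blocks of the original variables of a CG model.

**Corollary 1.** *Let $M$ be the LWF model of a CG that respects a block ordering $\mathcal B$ of its variables. Assume either the Gaussian setting, or the finite setting with at least three levels for each variable. Then every field of the $\mathcal B$-essential factorisation is generated by a subset of the variables.*

*Proof.* Ordering the chain components compatibly with the CG and with $\mathcal B$ gives a $\mathcal B$-consistent factorisation. Any symmetry that preserves $M$, $\mathcal B$ and the admissible class permutes such factorisations, and so fixes each $E_j$.

In the Gaussian setting, rescalings of the coordinates are symmetries. A space of linear forms invariant under all of them is spanned by coordinates.

In the finite setting, permutations of the levels of each variable are symmetries. Suppose that cells $x,y$ lie in one class of an invariant partition and differ in variable $v$. Exchange $y_v$ with a third level, leaving $x_v$ fixed. This shows that the class also contains a cell that differs from $y$ only in $v$. By symmetry, any two cells that differ only in $v$ lie in one class. The partition is therefore generated by the variables that are constant on every class. ∎

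*Remark.* With $\mathcal B=\{\mathcal O,\mathcal A\}$, these fields are found even if the cells have been permuted, or the Gaussian variables mixed by an unknown invertible matrix. In the finite setting $n$ counts cells and not variables, so when a graph is already available the graphical procedures remain much cheaper. Algorithm 1 requires no graph, and applies equally to models that have none.

## REFERENCES

AMARI, S. (1985): *Differential-Geometrical Methods in Statistics*. Springer-Verlag, New York.

ANDERSSON, S.A., MADIGAN, D., PERLMAN, M.D. (1997): A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics, 25*, 505–541.

BARNDORFF-NIELSEN, O.E. (1978): *Information and Exponential Families in Statistical Theory*. Wiley, Chichester.

BARNDORFF-NIELSEN, O.E., KOUDOU, A.E. (1995): Cuts in natural exponential families. *Theory of Probability and its Applications, 40*, 220–229.

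BODIK, J., CHAVEZ-DEMOULIN, V. (2023): Identifiability of causal graphs under nonadditive conditionally parametric causal models. arXiv:2303.15376.

BURKHOLDER, D.L. (1961): Sufficiency in the undominated case. *Annals of Mathematical Statistics, 32*, 1191–1200.

CHICKERING, D.M. (1995): A transformational characterization of equivalent Bayesian network structures. In: *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 87–98.

DIACONIS, P., YLVISAKER, D. (1979): Conjugate priors for exponential families. *Annals of Statistics, 7*, 269–281.

EFRON, B. (1975): Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics, 3*, 1189–1242.

FRYDENBERG, M. (1990): The chain graph Markov property. *Scandinavian Journal of Statistics, 17*, 333–353.

GEIGER, D., MEEK, C. (1998): Graphical models and exponential families. In: *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.7376.

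GÖRGEN, C., SMITH, J.Q. (2018): Equivalence classes of staged trees. *Bernoulli, 24*, 2676–2692.

HECKERMAN, D., GEIGER, D., CHICKERING, D.M. (1995): Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning, 20*, 197–243.

LA ROCCA, L., ROVERATO, A. (n.d.): Efficient construction of $\mathcal B$-essential graphs. Università degli Studi di Modena e Reggio Emilia.

MADIGAN, D., MOSURSKI, K. (1990): An extension of the results of Asmussen and Edwards on collapsibility in contingency tables. *Biometrika, 77*, 315–319.

PAIGE, R., TARJAN, R.E. (1987): Three partition refinement algorithms. *SIAM Journal on Computing, 16*, 973–989.

PETERS, J., MOOIJ, J.M., JANZING, D., SCHÖLKOPF, B. (2011): Identifiability of causal graphs using functional models. In: *Proceedings of the Twenty-Seventh Conference on Uncertainty in Artificial Intelligence*. arXiv:1202.3757.

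ROVERATO, A. (2005): A unified approach to the characterisation of equivalence classes of DAGs, chain graphs with no flags and chain graphs. *Scandinavian Journal of Statistics, 32*, 295–312.

ROVERATO, A., LA ROCCA, L. (2006): On block ordering of variables in graphical modelling. *Scandinavian Journal of Statistics, 33*, 65–81.

STUDENÝ, M., ROVERATO, A., ŠTĚPÁNOVÁ, Š. (2009): Two operations of merging and splitting components in a chain graph. *Kybernetika, 45*, 208–248.

THIESSON, B. (1997): Score and information for recursive exponential models with incomplete data. In: *Proceedings of the Thirteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.1571.

VON NEUMANN, J. (1950): *Functional Operators, Volume II*. Princeton University Press, Princeton.

YANG, E., RAVIKUMAR, P., ALLEN, G.I., BAKER, Y., WAN, Y.-W., LIU, Z. (2014): A general framework for mixed graphical models. arXiv:1411.0288.
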